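# Generalization ability of bounded multivariate fractional polynomial models: rates from random polytopes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Fractional polynomial; Model selection; Minimax risk; Random polytope

## Abstract

This paper studies regression with fractional polynomial models (FPM) having $n$ terms in $d$ variables. The exponents and coefficients are arbitrary real numbers. We assume that the models and the outputs are bounded, and that the logarithms of the inputs range over a convex body $K$. Let $V(l)$ be the expected number of vertices of the convex hull of $l$ uniform random points in $K$. For $d\ge2$, input densities bounded above and below, sufficiently large sample size $l$, and $n\le V(l)^{1/(9d)}$, we prove that the minimax excess risk has exact order $n\log V(l)/l$. Structural risk minimization attains this order without knowing $n$. In this range the rate is $nd\log\log l/l$ on polytopes and $n\log l/l$ on smooth, positively curved bodies. For arbitrary input distributions we prove the bound $O(nd\log(nl)/l)$, which is optimal in the worst case on boxes when $n\ge2$ and $l\ge C(nd)^2$. The proofs rest on a decomposition of bounded FPM into pieces concentrated on caps of $K$.

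## 1. Introduction

A model fitted to $l$ noisy examples pays for every parameter that it learns from them. Model selection criteria put a price on these parameters. The criterion of Schwarz (1978) charges a multiple of $\log l/l$ for each one, and that of Hannan and Quinn (1979) charges a multiple of $\log\log l/l$. When the parameters enter nonlinearly and range over an unbounded set, the right price has to be worked out from the model itself.

We do this for fractional polynomial models (FPM),
$$f(x)=\sum_{i=1}^n c_i\,x_1^{t_{i1}}\cdots x_d^{t_{id}},\qquad c_i,t_{ik}\in\mathbb R,\quad x\in(0,\infty)^d,$$
which are also known as signomials, or as networks with one hidden layer of product units. Royston and Altman (1994) used such models with exponents taken from a short list. Lei, Ding, and Ding (2014) treated $d=1$ with exponents in a fixed interval and bounded $\sum_i|c_i|$. They showed that the pseudo-dimension equals that of sparse polynomials, a class studied by Karpinski and Werther (1993), and derived a structural risk of Schwarz type.

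In several variables, the best published pseudo-dimension bound that we know is $O(n^4d^2)$ (Karpinski & Macintyre, 1997; Schmitt, 2002). It gives a penalty of order $n^4d^2\log l/l$. Discretizing the parameters does not help, because a bounded function can have arbitrarily large exponents and arbitrarily large terms that nearly cancel.

In this paper we show that the price of learning the exponents is set by the shape of the input domain. Suppose that $\log x$ ranges over a convex body $K$, and that the models and the outputs are bounded by $1$. Let $V(l)$ be the expected number of vertices of the convex hull of $l$ uniform points in $K$. Our main result, Theorem 16, states that the minimax excess risk lies between two absolute multiples of
$$\frac{n\log V(l)}{l}.\tag{1.1}$$
It holds for every convex body of dimension $d\ge2$ and every input density bounded above and below, when $l$ is sufficiently large and $n\le V(l)^{1/(9d)}$. Thus the sample size in Schwarz's logarithm is replaced by the number of extreme points of a uniform sample. Three different rates arise.

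| Domain and inputs | Minimax order | Range |
|---|---|---|
| Polytope, density bounded above and below | $nd\log\log l/l$ | as for (1.1) |
| Smooth, positively curved body, same densities | $n\log l/l$ | as for (1.1) |
| Box, least favorable distribution | $nd\log l/l$ | $n\ge2$, $l\ge C(nd)^2$ |

The upper bounds all come from one oracle inequality, valid for every $n$ and every bounded target. For arbitrary input distributions it gives the penalty $nd\log(nl)/l$.

Several earlier results are related. Gassiat and van Handel (2014) and Doss, Wu, Yang, and Zhou (2023) bounded the local entropy of finite mixtures with bounded parameters, where a similar cancellation occurs. Hartigan (1985) observed an iterated logarithm caused by an unbounded mixture parameter. Han and Wellner (2016) showed that polytopes and smooth domains give different rates in bounded convex regression. Our geometric tool is the cap covering theorem of Bárány and Larman (1988). The new step connecting it with FPM is Proposition 3, which controls cancellation uniformly over all exponents, convex bodies and dimensions.

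Section 2 fixes the setting. Section 3 bounds the estimation error in terms of a cap number, which is estimated in Section 4. Section 5 derives the structural risk, and Section 6 proves the matching lower bounds. Section 7 concludes.

## 2. Statement of the problem

Put $u=(\log x_1,\dots,\log x_d)$, and assume that $u$ ranges over a compact convex set $K\subset\mathbb R^d$ with nonempty interior. We work in this variable throughout. A box in $x$ is also a box in $u$.

The examples $\boldsymbol z=((u_j,y_j))_{j=1}^l$, $l\ge2$, are drawn independently from a distribution $\rho$ on $K\times[-R,R]$. Let $\mu$ be its input marginal, $\|\cdot\|$ the norm of $L^2(\mu)$, and $f_\rho(u)=\mathbb E(y\mid u)$. The risk and the empirical risk are
$$\mathcal E(f)=\int(f(u)-y)^2\,d\rho,\qquad \mathcal E_{\boldsymbol z}(f)=\frac1l\sum_{j=1}^l(f(u_j)-y_j)^2,$$
so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$. Our hypothesis spaces are
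$$\mathcal H_n=\Big\{f(u)=\sum_{i=1}^nc_ie^{\langle t_i,u\rangle}\ \Big|\ c_i\in\mathbb R,\ t_i\in\mathbb R^d,\ \max_K|f|\le R\Big\}.\tag{2.1}$$
For $d=1$ and suitable $R$ they contain the spaces of Lei et al. (2014). The definition is invariant under affine changes of $u$. Each $\mathcal H_n$ is separable in the uniform norm, so suprema and approximate minimizers can be taken over countable subsets. The minimax excess risk is
$$\mathcal R_l(n,\mu)=\inf_{\hat f}\ \sup_\rho\ \mathbb E\|\hat f-f_\rho\|^2,\tag{2.2}$$
where $\hat f$ is any estimator and $\rho$ ranges over distributions with marginal $\mu$ and $f_\rho\in\mathcal H_n$.

For measurable $E\subset K$ write $|E|=\operatorname{vol}(E)/\operatorname{vol}(K)$. Densities on $K$ are taken with respect to this normalized volume. A *cap* is the intersection of $K$ with a closed half-space. Let $\mathcal D$ be the set of affine functions $g$ with $\min_Kg=0$, and put
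$$K_g(\lambda)=\{u\in K: g(u)\le\lambda\}.$$
Every monomial is a multiple of $e^{-g}$ for some $g\in\mathcal D$.

The *wet part* $K[v]$ is the union of all caps of normalized volume at most $v$. Set
$$W(l)=l\,|K[1/l]|,$$
so that $1\le W(l)\le l$. As above, $V(l)$ is the expected number of vertices of the convex hull of $l$ independent uniform points in $K$.

We write $\operatorname{osc}_Eg=\max_Eg-\min_Eg$. The least number of Euclidean balls of radius $r$ covering a set $\mathcal A$ is $\mathcal N(r,\mathcal A)$. The letters $c,C$ denote positive absolute constants, and $C_d,C_{d,b}$ denote constants depending only on their subscripts. Their values may change between occurrences. In all proofs we rescale so that $R=1$.

## 3. Estimation errors

### 3.1. Decomposition of a bounded model

We begin with two univariate estimates in the spirit of Turán's (1984) power sum method. See Borwein and Erdélyi (2000) for related inequalities. In both lemmas,
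$$\varphi(s)=\sum_{i=1}^na_ie^{\lambda_is},\qquad a_i,\lambda_i\in\mathbb R.$$
For a polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 1.** *If all $|\lambda_i|\le1/4$, then for every $z\in\mathbb C$,*
$$|\varphi(z)|\le3(8n)^ne^{|z|/2}\max_{[0,1]}|\varphi|.$$

**Proof.** We may assume that the $\lambda_i$ are distinct. Let $q(\zeta)=\sum_{r<n}q_r\zeta^r$ interpolate $\psi(\zeta)=\zeta^{nz}$ at the points $\zeta_i=e^{\lambda_i/n}$. Then $\varphi(z)=\sum_rq_r\varphi(r/n)$, so it suffices to bound $\|q\|_1$.

By the Hermite–Genocchi formula, a divided difference of $\psi$ of order $k<n$ at these points has modulus at most
$$\max_{|\log\zeta|\le1/(4n)}\frac{|\psi^{(k)}(\zeta)|}{k!}\le\frac{(n|z|+n)^k}{k!}e^{(|z|+1)/4}\le e^n(1+|z|)^ne^{(|z|+1)/4},$$
where the maximum is over positive $\zeta$. Also $\|\prod_{i\le k}(\zeta-\zeta_i)\|_1\le2^ke^{1/4}$. Newton's interpolation formula gives
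$$\|q\|_1\le(2e)^n(1+|z|)^ne^{|z|/4+1/2}.$$
Now use $(1+|z|)^n\le(4n/e)^ne^{(1+|z|)/4}$. □

**Lemma 2.** *Let $\emptyset\ne I\subset\{1,\dots,n\}$ and $0<\gamma\le1$. Suppose that $|\lambda_i|\le1$ for $i\in I$, and that $|\lambda_i-\lambda_j|\ge\gamma$ for $i\in I$, $j\notin I$. Then*
$$\Big|\sum_{i\in I}a_i\Big|\le(9n^2/\gamma)^{n^2/4}\max_{[0,1]}|\varphi|.$$

**Proof.** Put $\zeta_i=e^{\lambda_i/n^2}$ and
$$q(\zeta)=\prod_{j\notin I}\Big(1-\prod_{i\in I}\frac{\zeta-\zeta_i}{\zeta_j-\zeta_i}\Big).$$
This polynomial has degree at most $n^2/4$. It equals $1$ at $\zeta_i$ for $i\in I$ and vanishes at the other nodes. Hence $\sum_{i\in I}a_i=\sum_rq_r\varphi(r/n^2)$. For $i\in I$ and $j\notin I$,
$$\frac{1+\zeta_i}{|\zeta_j-\zeta_i|}\le\frac{1+e}{1-e^{-\gamma/n^2}}\le\frac{8n^2}\gamma.$$
Therefore $\|q\|_1\le(9n^2/\gamma)^{n^2/4}$. □

Lemma 2 places no upper bound on the exponents outside $I$. This is what makes the next result uniform.

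**Proposition 3.** *There is a number $A=A(n)\ge1$ with $\log A\le Cn^3\log(2n)$ for which the following holds. The terms of any $f\in\mathcal H_n$ can be partitioned into groups, with sums $f_1,\dots,f_s$, so that each group has a function $g_k\in\mathcal D$ and a point $a_k\in K$ satisfying, for all $u\in K$,*
$$|f_k(u)|\le RAe^{-g_k(u)/2},\qquad\max_{z\in\mathbb C,\ |z|\le2}|f_k(a_k+z(u-a_k))|\le RAe^{3g_k(u)}.\tag{3.1}$$

**Proof.** We remove one group from a sum $f$ with at most $n$ terms and $\max_K|f|\le B$, and then iterate.

*Choice of the group.* Let $g(u)=\max_K\langle t_1,\cdot\rangle-\langle t_1,u\rangle$, choose $a\in K$ with $g(a)=0$, and put $E=K_g(1)$. Define
$$\|w\|_E=\operatorname{osc}_E\langle w,\cdot\rangle=\max_{v\in E-E}\langle w,v\rangle.$$
Join indices $i,j$ when $\|t_i-t_j\|_E\le1/(4n)$, and let $I$ be the connected component of $1$. Then
$$\|t_i-t_1\|_E\le\frac14\quad(i\in I),\qquad\|t_i-t_j\|_E>\frac1{4n}\quad(i\in I,\ j\notin I).$$
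Let $f_1$ be the sum of the terms indexed by $I$. Put $F=e^gf$ and $p=e^gf_1$. Their exponents are of the form $t_i-t_1$, and $|F|\le eB$ on $E$.

*A separating direction.* List the differences $t_i-t_j$, for $i\in I$ and $j\notin I$, as $w_1,\dots,w_J$, where $J\le n^2$. Choose $v_q\in E-E$ with $\langle w_q,v_q\rangle=\|w_q\|_E$. Let $v=J^{-1}\sum_qs_qv_q$, with the $s_q$ independent and uniform on $[-1,1]$. Since $E-E$ is convex and symmetric, it contains $v$.

Conditioning on the other variables shows that $|\langle w_q,v\rangle|<\|w_q\|_E/(2J^2)$ has probability at most $1/(2J)$. So some $v\in E-E$ satisfies $|\langle w_q,v\rangle|\ge1/(8n^5)$ for every $q$. If $J=0$, take $v=0$. Write $v=v^+-v^-$ with $v^\pm\in E$.

*A bound on $E$.* For $u\in E$ and $s\in[0,1]$, the point $(u+v^-+sv)/2$ lies in $E$. Apply Lemma 2 to $F$ along this segment, with $\gamma=1/(16n^5)$. This gives
$$|p((u+v^-)/2)|\le e(144n^7)^{n^2/4}B,\qquad u\in E.$$
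In particular, this bounds $s\mapsto p(v^-+s(u-v^-)/2)$ on $[0,1]$. Lemma 1 at $z=2$ yields $\max_E|p|\le A_1B$, where
$$A_1=3e^2(8n)^n(144n^7)^{n^2/4}.$$

*A bound on $K$.* For $u\in K$ put $\lambda=1+g(u)$. The segment from $a$ to $a+(u-a)/\lambda$ lies in $E$. Lemma 1 on this segment gives
$$|p(a+z(u-a))|\le3(8n)^nA_1Be^{\lambda|z|/2},\qquad z\in\mathbb C.$$
Moreover $f_1(a+z(u-a))=e^{-zg(u)}p(a+z(u-a))$. Thus both inequalities in (3.1) hold for $f_1$ with $RA$ replaced by $A_2B$, where $A_2=3e(8n)^nA_1$.

*Iteration.* The sum $f-f_1$ has fewer terms and is bounded on $K$ by $(1+A_2)B$. After at most $n$ steps we obtain the result with $A=(1+A_2)^n$. □

### 3.2. Local entropy

By (3.1), each group is negligible outside a cap and is close to a polynomial on any fixed enlargement of that cap. We therefore need to know the cap only up to such an enlargement.

**Definition 4.** Let $U\subset K$ be finite and $\kappa\ge1$. The *cap number* $\Gamma_\kappa(U)$ is the least size of a family $\mathcal S$ of subsets of $U$ such that every $g\in\mathcal D$ has some $S\in\mathcal S$ with
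$$U\cap K_g(1)\subset S\subset K_g(\kappa).$$

Removing points from $U$ cannot increase its cap number.

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995): $J\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDJ/p)^p$ sign vectors in $\{-1,0,1\}^J$. Zhang and Kileel (2023) give covering bounds for polynomial images that involve the ambient dimension. For us that dimension is the sample size, and we remove it by a random extraction argument of the kind used by Dudley (1978).

**Lemma 5.** *Let $\Phi:\mathbb R^p\to\mathbb R^m$ be a polynomial map of degree at most $D$, where $D\ge1$. For every Euclidean ball $\mathcal B$ of radius $r$ and every $0<\delta\le1$,*
$$\mathcal N(\delta r,\Phi(\mathbb R^p)\cap\mathcal B)\le(610D/\delta)^{2p}.$$

**Proof.** We may take $\mathcal B$ to be the unit ball. Consider $N$ points of $\Phi(\mathbb R^p)\cap\mathcal B$ at mutual distances at least $\delta$. For two of them, $y$ and $y'$, the angle $\vartheta$ between $(y,1)$ and $(y',1)$ satisfies $\sin\vartheta\ge|y-y'|_2/2$. A standard Gaussian linear form gives these vectors opposite signs with probability $\vartheta/\pi\ge\delta/7$.

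By a union bound, some $J=p+\lceil14\delta^{-1}\log N\rceil$ linear forms separate all pairs. Composing them with $(\Phi,1)$ gives $N\le(8eDJ/p)^p$. With $x=p^{-1}\log N$, this implies
$$e^x\le8eD(2+14x/\delta)\le224e(D/\delta)e^{x/2}.$$
Hence $N\le(610D/\delta)^{2p}$. A maximal separated set is a cover. □

**Theorem 6.** *Let $R=1$, $m\ge2$, $\kappa\ge1$ and $U=\{u_1,\dots,u_m\}\subset K$, with repetitions allowed. There is a set $\mathcal A\subset\mathbb R^m$ with the following properties.*

1. *For every $f\in\mathcal H_n$, some $a\in\mathcal A$ satisfies $\max_j|f(u_j)-a_j|\le1/m$.*
2. *For every Euclidean ball $\mathcal B$ of radius $r$ and every $0<\delta\le1$,*
$$\log\mathcal N(\delta r,\mathcal A\cap\mathcal B)\le n\log\Gamma_\kappa(U)+Cnd\log\frac{2\kappa n\log(2m)}\delta.\tag{3.2}$$

**Proof.** Let $\mathcal S$ attain the cap number. Put
$$M=2\log(nmA),\qquad D=\lceil6\kappa M\rceil,\qquad T_D(s)=\sum_{k=0}^Ds^k/k!.$$
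Let $\mathcal A$ consist of the vectors
$$\Big(\sum_{i=1}^n\mathbf 1\{u_j\in S_i\}\,\alpha_i\,T_D(\langle t_i,u_j\rangle+\theta_i)\Big)_{j=1}^m,\tag{3.3}$$
where $S_i\in\mathcal S$, $\alpha_i,\theta_i\in\mathbb R$ and $t_i\in\mathbb R^d$. This is a union of $\Gamma_\kappa(U)^n$ polynomial images, each with $n(d+2)$ parameters and degree at most $D+1$. Since $D\le C\kappa(n^3\log(2n)+\log m)$, Lemma 5 gives (3.2).

Now decompose $f$ by Proposition 3. For the group $f_k$, with index set $I_k$, apply Definition 4 to $g_k/M$. This gives $S\in\mathcal S$ with
$$U\cap K_{g_k}(M)\subset S\subset K_{g_k}(\kappa M).$$
If $u\in U\setminus S$, then $|f_k(u)|\le Ae^{-M/2}=1/(nm)$. If $u\in S$, Cauchy's estimate for $z\mapsto f_k(a_k+z(u-a_k))$ on $|z|=2$ gives
$$\Big|f_k(u)-\sum_{i\in I_k}c_ie^{\langle t_i,a_k\rangle}T_D(\langle t_i,u-a_k\rangle)\Big|\le Ae^{3\kappa M}2^{-D}\le\frac1{nm}.$$
Take $S_i=S$ for all $i\in I_k$ and sum over the groups. The resulting vector has the form (3.3). □

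### 3.3. A uniform deviation bound

We pass from local entropy to risk using processes with a negative quadratic term, as in Liang, Rakhlin, and Sridharan (2015).

**Lemma 7.** *Let $\mathcal A\subset\mathbb R^m$ and $H\ge1$. Suppose that for all $r>0$ and $0<\delta\le1$,*
$$\log\mathcal N(\delta r,\mathcal A\cap\{|a|_2\le r\})\le H\log(e/\delta).$$
*Let $X_a$, $a\in\mathcal A\cup\{0\}$, be a process with continuous paths, with $X_0=0$, and with $\mathbb Ee^{s(X_a-X_{a'})}\le e^{Ls^2|a-a'|_2^2}$ for all real $s$. Then, for a constant $L'$ depending only on $L$,*
$$\mathbb E\Big(\sup_{a\in\mathcal A}\big(X_a-\tfrac14|a|_2^2\big)-L'H\Big)_+\le L'e^{-H}.$$

**Proof.** Constants in this proof may depend on $L$. The tail form of Dudley's entropy inequality (Vershynin, 2018, Theorem 8.1.6) gives
$$\sup_{|a|_2\le r}X_a\le Cr(\sqrt H+x)$$
with probability at least $1-2e^{-x^2}$. Fix $y\ge H$ and use this with $r_j=2^j\sqrt y$ and $x_j=\sqrt{(j+1)y}$ for $j\ge0$. All these bounds hold together with probability at least $1-4e^{-y}$.

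On that event, let $j$ be the least index with $|a|_2\le r_j$. Then $X_a\le C2^j\sqrt{j+1}\,y$, while $|a|_2^2\ge4^{j-1}y$ if $j\ge1$. Hence $X_a-|a|_2^2/4\le Cy$ for all $a$. Integrating over $y\ge H$ proves the lemma. □

Call a pair $\kappa,\Gamma\ge1$ *admissible* for $(\mu,l)$ if $2l$ independent points with law $\mu$ satisfy
$$\mathbb P\big(\Gamma_\kappa(\{u_1,\dots,u_{2l}\})>\Gamma\big)\le1/l.$$
For such a pair define
$$h_n=n\log\Gamma+nd\log\big(2\kappa n\log(4l)\big).\tag{3.4}$$
Note that $h_n\ge n$.

**Theorem 8.** *There is an absolute constant $C_0$ such that, for every admissible pair,*
$$\mathbb E\sup_{n\ge1}\sup_{f\in\mathcal H_n}\Big[\|f-f_\rho\|^2-2\big(\mathcal E_{\boldsymbol z}(f)-\mathcal E_{\boldsymbol z}(f_\rho)\big)-\frac{C_0R^2h_n}l\Big]\le\frac{CR^2}l.$$

**Proof.** Put $\Delta_j=(f-f_\rho)(u_j)$ and $\xi_j=y_j-f_\rho(u_j)$. Both lie in $[-2,2]$. The expression in brackets, multiplied by $l$, is the sum of
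$$l\|f-f_\rho\|^2-\frac32\sum_{j\le l}\Delta_j^2-\frac{C_0h_n}2\tag{3.5}$$
and
$$4\sum_{j\le l}\xi_j\Delta_j-\frac12\sum_{j\le l}\Delta_j^2-\frac{C_0h_n}2.\tag{3.6}$$

Introduce independent inputs $u_{l+1},\dots,u_{2l}$ and independent uniform signs $\sigma_j$. Apply Jensen's inequality, and then interchange $u_j$ and $u_{l+j}$ at random. The expected supremum of (3.5) is at most that of
$$\frac54\sum_{j\le l}\sigma_j(\Delta_{l+j}^2-\Delta_j^2)-\frac14\sum_{j\le2l}\Delta_j^2-\frac{C_0h_n}2.\tag{3.7}$$

Condition on the $2l$ inputs. Both (3.6) and (3.7) are at most $Cl$, so the event that the cap number exceeds $\Gamma$ contributes at most $C$ to their expected suprema.

Outside this event, apply Theorem 6 with $m=l$ for (3.6) and $m=2l$ for (3.7). Translate $\mathcal A$ by the vector $(-f_\rho(u_j))_j$ and intersect it with $[-3,3]^m$. Replacing $(\Delta_j)_j$ by its approximant $a$ changes either expression by at most $C$. By Hoeffding's lemma, the processes
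$$4\sum_{j\le l}\xi_ja_j\qquad\text{and}\qquad\frac54\sum_{j\le l}\sigma_j(a_{l+j}^2-a_j^2)$$
satisfy the increment condition of Lemma 7 with an absolute constant. The entropy condition holds with $H=Ch_n\ge n$.

For large $C_0$, the conditional expected suprema over all $n$ and $f$ are therefore at most $C+C\sum_ne^{-n}$. □

## 4. Cap numbers

We need three elementary properties of caps.

**Lemma 9.** *Let $g,g'\in\mathcal D$ and $\lambda,\kappa\ge1$.*

1. *$|K_g(\lambda)|\le\lambda^d|K_g(1)|$.*
2. *If $K_g(1)\subset K_{g'}(\kappa)$, then $K_g(\lambda)\subset K_{g'}(\kappa\lambda)$.*
3. *If $E\subset E'\subset K$ are convex bodies, then $\operatorname{osc}_{E'}g\le d\,(|E'|/|E|)\operatorname{osc}_Eg$.*

**Proof.** Choose $a\in K$ with $g(a)=0$. The map $u\mapsto a+(u-a)/\lambda$ sends $K_g(\lambda)$ into $K_g(1)$, which proves (1). It also proves (2), since $g'(a+(u-a)/\lambda)\ge g'(u)/\lambda$.

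For (3), we may assume that $g$ has a unit gradient. Let $s$ be the largest $(d-1)$-dimensional volume of a section of $E'$ by a level set of $g$. Then $\operatorname{vol}(E)\le s\operatorname{osc}_Eg$. The two cones joining this section to the extreme levels of $g$ in $E'$ show that $\operatorname{vol}(E')\ge s\operatorname{osc}_{E'}g/d$. □

The following facts are known (Bárány & Larman, 1988; Bárány, 1989; see also the survey by Bárány, 2008). The first is part of the economic cap covering theorem.

**Lemma 10.** *Let $d\ge2$ and let $l$ be sufficiently large in terms of $K$.*

1. *There are at most $C_dW(l)$ caps, each of normalized volume at most $C_d/l$, such that every cap of normalized volume at most $1/l$ is contained in one of them.*
2. *$C_d^{-1}W(l)\le V(l)\le C_dW(l)$ and $W(l)\ge C_d^{-1}(\log l)^{d-1}$.*
3. *Up to constants depending on $K$, $V(l)$ has order $(\log l)^{d-1}$ if $K$ is a polytope. It has order $l^{(d-1)/(d+1)}$ if $K$ has a $C^3$ boundary with positive Gauss curvature.*

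**Proposition 11.** *The following pairs are admissible.*

**(a)** *For every $K$ and $\mu$: $\kappa=1$ and $\Gamma=(2l+1)^{d+1}$.*

**(b)** *Let $K=[0,1]^d$ and $0<\tau\le1/2$. Suppose that each coordinate of $u$ lies in $(0,\tau)\cup(1-\tau,1)$ with probability at most $1/(2dl^2)$. Then one may take $\kappa=2d$ and $\Gamma=(2\log_2(1/\tau)+4)^d$.*

**(c)** *Let $d\ge2$, let $\mu$ have density at most $b$, and let $l\ge l_0(K,b)$. Then one may take $\kappa=C_d$ and $\Gamma=W(l)(\log l)^{d+2}$.*

**Proof.** Let $U$ be the set of $2l$ inputs.

(a) Use all intersections of $U$ with half-spaces. Half-spaces have VC dimension $d+1$, so Sauer's lemma gives the bound.

(b) With probability at least $1-1/l$, no coordinate of any input lies in the excluded set. Every $g\in\mathcal D$ has the form $\sum_kt_ks_k(u)$, where $t_k\ge0$ and $s_k(u)$ is either the $k$th coordinate or one minus it.

Let $r_k$ be the smallest number $2^{-j}$, $j\ge0$, that is at least $\min(1,1/t_k)$. The box $\{u\in K:s_k(u)\le r_k\text{ for all }k\}$ contains $K_g(1)$ and is contained in $K_g(2d)$. All values $r_k<\tau$ impose the same condition on $U$. Thus each coordinate contributes at most $2(\log_2(1/\tau)+2)$ choices.

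(c) Take the covering caps of Lemma 10(1). If $N$ is the number of inputs in one of them, then $\mathbb E2^N\le e^{2bC_d}$. There are at most $C_dl$ covering caps. For large $l$, with probability at least $1-1/l$, each contains at most $3\log_2l$ inputs. Assume this event.

If $|K_g(1)|\le1/l$, take $S=U\cap K_g(1)$. This set is cut by a half-space from the inputs in one covering cap. Each covering cap accounts for at most $(3\log_2l+1)^{d+1}$ such sets.

If $g=0$, take $S=U$. In the remaining case, choose $\lambda\ge1$ with $|K_{\lambda g}(1)|=1/l$. This cap lies in a covering cap $E$. Write $E=K_{g'}(1)$, fixing one such $g'\in\mathcal D$ for each $E$. Since $E$ contains a zero of $g$, Lemma 9(3) gives
$$K_{\lambda g}(1)\subset K_{g'}(1)\subset K_{\lambda g}(\kappa_0),\qquad\kappa_0=dC_d.$$
Choose an integer $r\ge0$ with $\lambda\le2^r<2\lambda$. Applying Lemma 9(2) to both inclusions gives
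$$K_g(1)\subset K_{g'}(2^r)\subset K_g(2\kappa_0).$$
Take $S=U\cap K_{g'}(2^r)$. Since $|E|\ge1/l$, Lemma 9(3) also gives $\max_Kg'\le dl$. So each covering cap accounts for at most $\log_2(dl)+2$ sets of this second kind.

The total number of sets is at most $C_dW(l)(\log l)^{d+1}$, which is at most $\Gamma$ for large $l$. □

The hypothesis in (b) concerns only the individual coordinates, and the joint distribution may be singular. It holds with $\tau=1/(4bdl^2)$ if each coordinate has density at most $b$. It also holds for every distribution on the grid $\{0,1/N,\dots,1\}^d$, $N\ge2$, with $\tau=1/N$.

## 5. Structural risk minimization

Given a deterministic penalty $\operatorname{pen}(n)$, define the structural risk of $f\in\mathcal H_n$ by
$$\widetilde{\mathcal E}_{\boldsymbol z}(f,n)=\mathcal E_{\boldsymbol z}(f)+\operatorname{pen}(n).$$
Let $(\hat f,\hat n)$ minimize it over all $n\ge1$ and $f\in\mathcal H_n$, up to an additive error $R^2/l$.

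**Theorem 12.** *Suppose that $\operatorname{pen}(n)\ge C_0R^2h_n/l$ for all $n$, where $h_n$ is given by (3.4) for an admissible pair. Then*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho)\le2\inf_{n\ge1}\Big\{\inf_{f\in\mathcal H_n}\|f-f_\rho\|^2+\operatorname{pen}(n)\Big\}+\frac{CR^2}l.\tag{5.1}$$

**Proof.** Let $Z$ be the supremum in Theorem 8. For any fixed $n$ and $f\in\mathcal H_n$,
$$\begin{aligned}\|\hat f-f_\rho\|^2&\le Z+2\big(\mathcal E_{\boldsymbol z}(\hat f)+\operatorname{pen}(\hat n)-\mathcal E_{\boldsymbol z}(f_\rho)\big)\\&\le Z+2\big(\mathcal E_{\boldsymbol z}(f)-\mathcal E_{\boldsymbol z}(f_\rho)+\operatorname{pen}(n)+1/l\big).\end{aligned}$$
Take expectations and then the infimum. □

**Corollary 13.** *For a sufficiently large absolute constant $C$, inequality (5.1) holds with the following penalties in the corresponding cases of Proposition 11:*
$$\begin{aligned}\text{(a)}\quad&\operatorname{pen}(n)=CR^2\,nd\log(nl)/l,\\\text{(b)}\quad&\operatorname{pen}(n)=CR^2\,nd\log\big(2nd\log(l/\tau)\big)/l,\\\text{(c)}\quad&\operatorname{pen}(n)=CR^2\,n\big(\log V(l)+d\log n\big)/l.\end{aligned}$$

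**Proof.** Cases (a) and (b) follow by substitution in (3.4). In case (c), increase $l_0(K,b)$ so that $2\kappa\le\log l$. By Lemma 10(2), we may also assume that
$$\log W(l)\le2\log V(l),\qquad d\log\log l\le4\log V(l).$$
Then $h_n\le Cn(\log V(l)+d\log n)$. □

Cases (a) and (b) hold for every $d\ge1$ and $l\ge2$. None of the three cases requires the target to be an FPM.

## 6. Optimality of the structural risk

We use a standard form of Fano's method.

**Lemma 14.** *Let $R=1$, and let $q\ge1$ and $S\ge2^{16}$ be integers. Suppose that functions $f_\omega\in\mathcal H_n$, $\omega\in\{1,\dots,S\}^q$, satisfy*
$$\|f_\omega\|^2\le\frac{q\log S}{16l}.$$
*Suppose also that $\|f_\omega-f_{\omega'}\|^2\ge\Delta$ whenever $\omega$ and $\omega'$ differ in more than $q/2$ places. Then $\mathcal R_l(n,\mu)\ge\Delta/8$.*

**Proof.** A Hamming ball of radius $q/2$ has at most $2^qS^{q/2}\le S^{3q/4}$ elements. Greedy selection gives $N\ge S^{q/4}\ge16$ words at mutual distances greater than $q/2$.

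For each selected word, let $y\in\{-1,1\}$ have conditional mean $f_\omega(u)$. The Kullback–Leibler divergence of the resulting sample law from the law with conditional mean zero is at most $l\|f_\omega\|^2\le\frac14\log N$. By Fano's inequality, every test between these $N$ laws has average error probability at least $1/2$. If the test selecting the $f_\omega$ nearest to $\hat f$ errs, the squared loss of $\hat f$ is at least $\Delta/4$. □

The wet part supplies many almost orthogonal monomials.

**Lemma 15.** *Let the density of $\mu$ lie in $[1/b,b]$, and let $1/l\le v\le1/2$ and $0<\eta\le1$. There are at least*
$$\frac{W(l)\,\eta^{2d}}{C_{d,b}\,lv}$$
*positive multiples $\phi_j$ of monomials such that*
$$\|\phi_j\|=1,\qquad\max_K\phi_j\le e\sqrt{b/v},\qquad0\le\int\phi_i\phi_j\,d\mu\le\eta\quad(i\ne j).$$

**Proof.** Let $\mathcal D_v=\{g\in\mathcal D:|K_g(1)|=v\}$ and $\phi_g=e^{-g}/\|e^{-g}\|$. For $g\in\mathcal D_v$ we have $\|e^{-g}\|^2\ge v/(e^2b)$, which gives the uniform bound. For $M\ge1$, Lemma 9(1) gives
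$$\int_{\{g>M\}}e^{-g}\,d\mu\le bv\int_M^\infty s^de^{-s}\,ds\le C_{d,b}\,ve^{-M/2}.\tag{6.1}$$

Suppose that $g,g'\in\mathcal D_v$ and $\int\phi_g\phi_{g'}\,d\mu>\eta$. Then $\int e^{-g-g'}d\mu>\eta v/(e^2b)$. Take $M=C_{d,b}+2\log(1/\eta)$ with a sufficiently large constant. By (6.1), the convex set $E=K_g(M)\cap K_{g'}(M)$ satisfies
$$|E|\ge\frac{\eta v}{2e^2b^2}.$$
We have $0\le g'\le M$ on $E$ and $|K_g(M)|\le M^dv$. Lemma 9(3) therefore gives
$$\max_{K_g(M)}g'\le M+\frac{2e^2b^2dM^{d+1}}\eta\le\lambda,\qquad\lambda:=C_{d,b}\,\eta^{-2}\ge1.$$
Thus a correlation greater than $\eta$ forces $K_g(1)\subset K_{g'}(\lambda)$.

Now choose $g_1,g_2,\dots\in\mathcal D_v$ successively. Suppose that $J$ have been chosen and $J\lambda^dv<|K[v]|$. By Lemma 9(1), some point of $K[v]$ lies outside all the sets $K_{g_j}(\lambda)$. This point belongs to $K_g(1)$ for some $g\in\mathcal D_v$, because any smaller cap can be enlarged to volume $v$. Then $\phi_g$ has correlation at most $\eta$ with every earlier choice.

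We thus obtain at least $|K[v]|/(\lambda^dv)$ functions. Finally, $|K[v]|\ge W(l)/l$. □

We can now prove the main result.

**Theorem 16.** *There are absolute constants $c,C>0$ with the following property. Let $K\subset\mathbb R^d$ be a convex body with $d\ge2$, and let $b\ge1$. There is $l_0=l_0(K,b)$ such that, whenever $l\ge l_0$, $1\le n\le V(l)^{1/(9d)}$ and $\mu$ has density in $[1/b,b]$,*
$$cR^2\,\frac{n\log V(l)}l\ \le\ \mathcal R_l(n,\mu)\ \le\ CR^2\,\frac{n\log V(l)}l.$$
*The upper bound is attained by the estimator of Corollary 13(c), which uses neither $n$ nor $\mu$.*

**Proof.** The upper bound follows from Corollary 13(c), since $d\log n\le\log V(l)$.

For the lower bound write $W=W(l)$. By Lemma 10(2), $W\to\infty$ and $\log W/\log V(l)\to1$. Hence $n\le W^{1/(8d)}$ for large $l$. Put
$$\eta=\frac1{4n},\qquad v=\frac{e^2bn^2\log W}l,\qquad S=\lceil\sqrt W\rceil.$$
Since $W\le l$, for large $l$ we have $1/l\le v\le1/2$ and $S\ge2^{16}$.

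Lemma 15 provides at least $W/(C_{d,b}\,n^{2d+2}\log W)$ functions. Since $n^{2d+3}\le W^{7/16}$, this number is at least $nS$ for large $l$, uniformly in the allowed $n$. Label $nS$ of them $\phi_{k,s}$, with $k\le n$ and $s\le S$. By diagonal dominance, the Gram matrix of any at most $2n$ of them has eigenvalues in $[1/2,3/2]$.

Define
$$f_\omega=\alpha\sum_{k=1}^n\phi_{k,\omega_k},\qquad\alpha^2=\frac{\log S}{24l}.$$
Then $\max_K|f_\omega|\le n\alpha e\sqrt{b/v}\le1$, so $f_\omega\in\mathcal H_n$. Also
$$\|f_\omega\|^2\le\frac{3n\alpha^2}2=\frac{n\log S}{16l}.$$
If two words differ in more than $n/2$ places, the difference of their functions has between $n$ and $2n$ nonzero coefficients, each equal to $\pm\alpha$. Its squared norm is therefore at least $n\alpha^2/2$. Lemma 14 with $q=n$ gives
$$\mathcal R_l(n,\mu)\ge\frac{n\alpha^2}{16}\ge\frac{n\log W}{768\,l}.\qquad\square$$

Combining this with Lemma 10(3), and increasing $l_0$, gives the first two rows of the table in Section 1.

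**Corollary 17.** *Under the hypotheses of Theorem 16, $\mathcal R_l(n,\mu)$ is within absolute constant factors of $R^2nd\log\log l/l$ if $K$ is a polytope. It is within absolute constant factors of $R^2n\log l/l$ if $K$ has a $C^3$ boundary with positive Gauss curvature.*

Without any condition on the inputs, the full Schwarz order is needed, even on a box.

**Theorem 18.** *Let $K=[0,1]^d$ with $d\ge1$, let $n\ge2$, and let $l\ge C(nd)^2$ for a sufficiently large absolute constant $C$. Then $\sup_\mu\mathcal R_l(n,\mu)$ is within absolute constant factors of $R^2nd\log l/l$.*

**Proof.** The upper bound follows from Corollary 13(a). For the lower bound put
$$n'=\lfloor n/2\rfloor,\qquad q=dn',\qquad S=\lfloor\sqrt{l/q}\rfloor.$$
Then $S\ge2^{16}$ and $\log S\ge c\log l$. Let $\beta>1$, and let $\mu$ be uniform on the $qS$ points $\beta^{-2r}\boldsymbol e_k$, where $\boldsymbol e_1,\dots,\boldsymbol e_d$ are the coordinate vectors and $1\le r\le n'S$.

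For $\omega=(\omega_{k,i})\in\{1,\dots,S\}^{d\times n'}$ set $r_{k,i}=(i-1)S+\omega_{k,i}$. Let $t_i$ have coordinates $\beta^{2r_{k,i}-1}$, and define
$$F_\omega(u)=\sum_{i=1}^{n'}\Big(e^{-\langle t_i,u\rangle}-e^{-\beta^2\langle t_i,u\rangle}\Big).$$
Coordinatewise, $t_i\le\beta^2t_i\le t_{i+1}$. So this is an alternating sum with nonincreasing terms, and $0\le F_\omega\le1$ on $K$.

As $\beta\to\infty$, the values of $F_\omega$ on the support of $\mu$ converge to the indicator of the $q$ points indexed by $(k,r_{k,i})$. For large $\beta$ we therefore have $\|F_\omega\|^2\le2/S$. We also have $\|F_\omega-F_{\omega'}\|^2\ge1/(2S)$ whenever the words differ in more than $q/2$ places.

Apply Lemma 14 to $f_\omega=\alpha F_\omega$, where $\alpha^2=qS\log S/(32l)\le1$. It gives $\mathcal R_l(n,\mu)\ge q\log S/(512l)$, and $q\ge nd/3$. □

## 7. Conclusions

For bounded FPM on a domain that is convex in logarithmic coordinates, the estimation error is controlled by the number of caps that the sample can distinguish. Under the hypotheses of Theorem 16, each term costs the logarithm of the expected number of vertices of a random polytope, divided by the sample size. This gives a penalty of Hannan–Quinn order on polytopes. On smooth, positively curved bodies it gives one factor $\log l$ per term, rather than one per parameter.

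Several questions remain. Our oracle inequalities hold for every $n$, but the lower bound in Theorem 16 requires $n\le V(l)^{1/(9d)}$, and we do not know whether the term $nd\log n$ is necessary for larger models. The threshold $l_0(K,b)$ may be very large in high dimension. Our arguments use boundedness on all of $K$, so they do not improve the bound on the pseudo-dimension of unrestricted FPM. Finally, we give no efficient algorithm for minimizing the structural risk.
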